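# MACROSCOPIC HOMOGENEOUS ZONES IN CONVEX IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Potential functions (PFs) that are nonsmooth at zero are known to create exactly homogeneous zones in a regularized estimate. We ask whether one zone can fill a fixed share of the image when the number of pixels grows, at fixed noise level and regularization weight. We consider convex PFs on a periodic $d$-dimensional grid, and a convolution observed in white Gaussian noise. The decisive quantity is the integral of the ratio between the power spectra of the blur and of the differences.

If the integral diverges, the zones stay small, whatever the differences. We prove this for PFs of at most quadratic growth, scenes of bounded energy per pixel, and blurs whose transfer function has no zero. It applies to every such planar model, and to differences of order $r$ up to dimension $2r$.

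If the integral converges, $d\ge2$, and the PFs act on pairs of pixels, with the nonsmooth ones linking the whole grid, the opposite occurs. For a large weight, a constant scene is reconstructed with one zone covering all but an exponentially small share of the pixels. For pair PFs of at most quadratic growth that are smooth off zero, and a transfer function with no zero off the origin, we obtain a necessary and sufficient condition.

## 1 INTRODUCTION

A scene $x^*$ with $M$ pixels is observed through a blur $A$ as $y=Ax^*+n$, where $n$ is white Gaussian noise of variance $\sigma^2$. It is estimated by a minimizer $\widehat x$ of

$$\mathcal E_y(x)=\tfrac12\|Ax-y\|^2+\beta\Phi(x),\tag{1}$$

where $\Phi$ applies PFs to differences between neighbouring pixels. Such energies are often chosen in order to recover large homogeneous zones. Nikolova [1, 2] showed that PFs with a kink at zero make sets of differences vanish exactly on whole volumes of data space. These volumes have positive probability, but the probability may tend to zero with $M$. The theory therefore does not tell how large the zones are in a typical reconstruction.

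We address this question as $M\to\infty$, with $\beta$ and $\sigma$ fixed. Let $a$ be the transfer function of the blur, and $\Delta$ the sum of the squared moduli of the transfer functions of the differences. Our results are organized by

$$\int_{[-\pi,\pi]^d}W(\omega)\,d\omega,\qquad W=\frac{|a|^2}{\Delta}.\tag{2}$$

*If (2) diverges, no kink can produce a macroscopic zone* (Theorem 1 and Corollary 1). This holds for arbitrary differences, convex PFs of at most quadratic growth, and scenes of bounded energy per pixel. It concerns $\widehat x$ when $a$ has no zero, and $A\widehat x$ in general.

*If (2) converges and $d\ge2$, convex pair PFs whose kinks link the grid do produce one* when $\beta/\sigma$ is large. We prove this for a constant scene (Theorem 2). For $d\ge3$, Lipschitz PFs and $a$ without zeros, a dominant grey level survives the insertion of macroscopic objects of bounded contrast (Theorem 3). Theorem 4 gives the resulting classification of pair models. We do not prove a converse for higher-order differences.

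In imaging, flat zones have been located at extrema [3] and analysed at low noise [4, 5]. Pixelwise errors of planar total variation denoising are studied in [6]. The closest results come from statistical physics. For $A=I$ and the modulus PF on nearest neighbours, each level set of $\widehat x$ is a ground state of a random-field Ising model [7]. As Imry and Ma predicted [8], that model orders at weak disorder for $d\ge3$ [9, 10] and never for $d=2$ [11]. Its known planar estimates [12, 13] are sharper than ours.

A blur, a curved PF or a higher-order difference couples the level sets, and this reduction is lost. In general the comparison principle is lost too. We rely instead on the fact that the residual $y-A\widehat x$ is a Lipschitz gradient map of the data. The idea of comparing a bounded flux with noise fluctuations comes from [8, 11, 14]. The combination of concentration with a multiscale count of contours is inspired by [10, 15], and the count is of the kind used for greedy lattice animals [16].

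## 2 REGULARIZED ESTIMATE OF A LARGE IMAGE

### 2.1 Convex Energies on Differences

Pixels range over $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, so $M=L^d$. Pixels and frequencies are measured in the sup-norm, and $B(k,\rho)$ is the cube of centre $k$ and radius $\rho$. The Euclidean norm of images is $\|\cdot\|$, and $\nabla=(\nabla_1,\dots,\nabla_d)$ denotes forward nearest-neighbour differences.

Operator $A$ is the periodic convolution with a fixed kernel $h$ such that $\sum_{k\in\mathbb Z^d}(1+|k|)|h_k|<\infty$. We call the blur *stable* if $a$ has no zero, and write $a_-=\min|a|$, $a_+=\max|a|$.

The differences $D=(D^1,\dots,D^Q)$ are convolutions with fixed, finitely supported filters of zero sum. They have *order* $r$ if they annihilate the polynomials of degree less than $r$. We set $W=0$ where $a=0$, and $W=\infty$ where $\Delta=0\ne a$. The regularizer is

$$\Phi(x)=\sum_{k\in\mathbb T}\varphi\big((Dx)_k\big),$$

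where $\varphi:\mathbb R^Q\to[0,\infty)$ is convex and coercive, with $\varphi(0)=0$. We say that $\varphi$ has *at most quadratic growth* if

$$|g|_2^2\le\Lambda_0^2+\Lambda_1\varphi(t)\quad\text{for all }t\text{ and all }g\in\partial\varphi(t).\tag{3}$$

This covers $\sum_q|t_q|^\alpha$ for $1\le\alpha\le2$. With $\Lambda_1=0$, it covers every norm.

**Definition 1** *A pair model is a regularizer*

$$\Phi(x)=\sum_{q,k}\varphi^q(x_{k+e_q}-x_k),\qquad e_q\in\mathbb Z^d\setminus\{0\},$$

*with convex, even, coercive PFs vanishing at zero. Put $\gamma_q=(\varphi^q)'(0+)$. The kinks link the grid if the vectors $e_q$ with $\gamma_q>0$ generate the group $\mathbb Z^d$.*

Constants $c,C>0$ may depend on $d,h,D,\varphi$ and on the number $\kappa$ below. They never depend on $L$, $\beta$, $\sigma$ or the scene.

### 2.2 Zones and Patches

A *zone* of $x$ is a nearest-neighbour connected component of a set $\{x=t\}$. Higher-order differences call for a wider notion.

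**Definition 2** *Fix a linear space $\mathcal H$ of images, of dimension at most $\kappa$. A patch of $x$ is any set of pixels on which $x$ agrees with an element of $\mathcal H$. We denote by $N_V(x)$ the largest number of pixels that can be covered by disjoint patches of at least $V$ pixels each.*

Patches need not be connected. If $\mathcal H$ consists of the constants, every zone is a patch. Polynomials of bounded degree give planar or quadratic patches.

### 2.3 The Residual

Minimizers exist, since $\mathcal E_y$ is coercive modulo $\ker A\cap\ker D$.

**Lemma 1** *The fit $f(y)=A\widehat x$ and the residual $p(y)=y-f(y)$ do not depend on the choice of minimizer. Both are 1-Lipschitz, and*

$$\|f(y)-f(\tilde y)\|^2\le\langle f(y)-f(\tilde y),y-\tilde y\rangle.\tag{4}$$

*For almost every $y$, the Jacobian $f'(y)$ is symmetric and $0\le f'(y)\le I$. For every minimizer there is a field $z$ such that*

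$$\eta:=A^*p=D^*z,\qquad z_k\in\beta\,\partial\varphi\big((D\widehat x)_k\big).\tag{5}$$

*Proof.* The map $f$ is the proximal map of $v\mapsto\inf\{\beta\Phi(x):Ax=v\}$. This function is convex, finite on the range of $A$, and infinite elsewhere. By Moreau's theory [17], $f$ and $p$ are 1-Lipschitz gradients of convex functions and satisfy (4). Rademacher's theorem gives the statement on $f'$. Equation (5) is the optimality condition for (1). ∎

## 3 DIVERGENT INTEGRAL & SMALL ZONES

In this section the differences and the scene are arbitrary, and (3) holds. Put

$$b^2=\beta^2\Lambda_0^2+\beta\Lambda_1\Big(\frac{\sigma^2}{2}+\frac{\beta\Phi(x^*)}{M}\Big).$$

For a Lipschitz PF, $b=\beta\Lambda_0$ whatever the scene. Sums over $\omega$ run over the $M$ frequencies of the grid.

**Theorem 1** *Let $w$ be a finite function on the grid frequencies, with $0\le w\le W$ and mean $\bar w>0$. If $V\ge2\kappa\max w/\bar w$, then*

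$$\frac{\mathbb E\,N_V(A\widehat x)}{M}\le\frac{2b}{\sigma\sqrt{\bar w}}.\tag{6}$$

*If the blur is stable, the same bound multiplied by $(a_+/a_-)^2$ holds for $N_V(\widehat x)$.*

*Proof.* Let $\psi_\omega(k)=M^{-1/2}e^{ik\cdot\omega}$, and extend all operators and subspaces to complex images. We bound the mean response of the residual,

$$\rho(\omega)=\mathbb E\langle(I-f'(y))\psi_\omega,\psi_\omega\rangle\ge0,$$

from both sides.

*Upper bound.* Gaussian integration by parts [18] gives $\mathbb E[p\,n^T]=\sigma^2\mathbb E[I-f'(y)]$. Since $\mathbb E|\langle n,\psi_\omega\rangle|^2=\sigma^2$, the Cauchy–Schwarz inequality yields

$$\mathbb E|\langle p,\psi_\omega\rangle|^2\ge\sigma^2\rho(\omega)^2.$$

By (5), $|a|^2|\langle p,\psi_\omega\rangle|^2\le\Delta\sum_q|\langle z^q,\psi_\omega\rangle|^2$. With our conventions on $W$, this implies $\sum_\omega w|\langle p,\psi_\omega\rangle|^2\le\|z\|^2$. Condition (3) and $\mathcal E_y(\widehat x)\le\mathcal E_y(x^*)$ give

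$$\|z\|^2\le\beta^2\Lambda_0^2M+\beta\Lambda_1\big(\tfrac12\|n\|^2+\beta\Phi(x^*)\big).$$

Hence $\sigma^2\sum_\omega w\rho^2\le b^2M$. By Cauchy–Schwarz again,

$$\sum_\omega w\rho\le M\sqrt{\bar w}\;b/\sigma.\tag{7}$$

*Lower bound.* For a family of disjoint pixel sets $Z_i$, let $\mathcal S$ be the subspace of images having every $Z_i$ as a patch. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every $y$ with $f(y)\in\mathcal S$, the range of $f'(y)$ lies in $\mathcal S$. By Lemma 1, $f'(y)$ is then at most the orthogonal projection onto $\mathcal S$, and

$$\langle(I-f'(y))\psi_\omega,\psi_\omega\rangle\ge\operatorname{dist}(\psi_\omega,\mathcal S)^2.\tag{8}$$

There are finitely many families. We may therefore apply (8), almost surely, to one that attains $N_V(f(y))$.

Let $\Pi_i$ be the orthogonal projection onto $\{g1_{Z_i}:g\in\mathcal H\}$. Its trace is at most $\kappa$, so

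$$\sum_\omega w\operatorname{dist}(\psi_\omega,\mathcal S)^2=\sum_i\sum_\omega w\Big(\frac{|Z_i|}{M}-\|\Pi_i\psi_\omega\|^2\Big)\ge\sum_i\big(\bar w|Z_i|-\kappa\max w\big)\ge\frac{\bar w}{2}\sum_i|Z_i|.$$

Taking expectations and comparing with (7) proves (6).

For a stable blur, choose the family attaining $N_V(\widehat x)$. Then $f(y)\in A\mathcal S$, and (8) holds with $A\mathcal S$ in place of $\mathcal S$. As $\psi_\omega$ is an eigenvector of $A$, we have $\operatorname{dist}(\psi_\omega,A\mathcal S)\ge(a_-/a_+)\operatorname{dist}(\psi_\omega,\mathcal S)$. The rest is unchanged. ∎

**Corollary 1** *Let $N_V$ stand for $N_V(A\widehat x)$, or for $N_V(\widehat x)$ if the blur is stable.*

*(i) If (2) diverges and $b/\sigma$ is bounded in $L$, then $\lim_{V\to\infty}\limsup_{L\to\infty}\mathbb EN_V/M=0$.*

*(ii) If $a(0)\neq0$ and the differences have order $r$, then for all $L$ and all $V\ge C$,*

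$$\frac{\mathbb EN_V}{M}\le C\,\frac b\sigma\times\begin{cases}V^{1/2-r/d}&\text{if }d<2r,\\ (\log V)^{-1/2}&\text{if }d=2r.\end{cases}$$

*Proof.* (i) Take $w=\min(W,T)$. This function is lower semicontinuous, so Fatou's lemma gives $\liminf_L\bar w\ge(2\pi)^{-d}\int\min(W,T)$. The right side tends to infinity with $T$.

(ii) There is $\omega_0\in(0,\pi)$ such that $W\ge c|\omega|^{-2r}$ for $|\omega|\le\omega_0$. Set $\lambda=2\pi(2\kappa/V)^{1/d}$, which is at most $\omega_0/2$ for large $V$, and

$$w(\omega)=c\max(|\omega|,\lambda)^{-2r}\,1_{\{|\omega|\le\omega_0\}}.$$

For $0<s<\pi$, the proportion of grid frequencies with $|\omega|\le s$ is at least $(s/2\pi)^d$. So $\bar w\ge(\lambda/2\pi)^d\max w$. Thus Theorem 1 applies, and $\bar w\ge cV^{2r/d-1}$.

If $d=2r$, then $w\ge c\sum_j(2^j\lambda)^{-d}1_{\{|\omega|\le2^j\lambda\}}$, the sum being over $j\ge0$ with $2^j\lambda\le\omega_0$. Each term has mean at least $(2\pi)^{-d}$, so $\bar w\ge c\log V$. ∎

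All differences have order 1. Part (ii) therefore applies to every planar model satisfying (3) with $a(0)\ne0$.

**Remark 1** If $h$ has finite support and $Z$ is a patch of $\widehat x$, then $\{k:k-\operatorname{supp}h\subset Z\}$ is a patch of $A\widehat x$ for the space $A\mathcal H$. The bounds thus control the interiors of the patches of $\widehat x$ even if the blur is unstable.

**Remark 2** For $d<2r$ and a Lipschitz PF, (ii) shows that a macroscopic patch requires $\beta\gtrsim\sigma L^{r-d/2}$. This order is attained when $\varphi$ is a norm, $\Delta\ge c|\omega|^{2r}$, and the scene is constant. Indeed, the Gaussian field $\xi=D(D^*D)^+A^*n$, where $+$ denotes the pseudo-inverse, has zero spatial mean and satisfies

$$\mathbb E|\xi_k-\xi_{k'}|_2^2\le\frac{C\sigma^2}{M}\sum_{\omega\ne0}|\omega|^{-2r}\big(|\omega||k-k'|\big)^{1/2}\le C\sigma^2L^{2r-d}\big(|k-k'|/L\big)^{1/2}.$$

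Dudley's entropy bound gives $\mathbb E\max_k|\xi_k|_2\le C\sigma L^{r-d/2}$. When $\max_k|\xi_k|_2\le c\beta$, a constant image satisfies (5) with $z=\xi$ and is a minimizer.

## 4 NONSMOOTH PAIR POTENTIALS

In Sections 4, 5.1 and 5.2, we assume that $d\ge2$ and that $\Phi$ is a pair model whose kinks link the grid. Condition (3) is not needed. Each unit vector is a sum of vectors $\pm e_q$ with $\gamma_q>0$. Hence there is $\gamma>0$, independent of $L$, such that

$$\sum_q\gamma_q\|D^qv\|_1\ge\gamma\|\nabla v\|_1\quad\text{for all }v.\tag{9}$$

Let $R=\max_q|e_q|$. A set is *$R$-connected* if any two of its pixels are joined within it by steps of length at most $R$.

By (5), $\eta$ has zero sum. Define the *flux* $\zeta=\nabla(\nabla^*\nabla)^+\eta$. Then $\nabla^*\zeta=\eta$, and each component $\zeta^i$ has zero mean. A nonempty $R$-connected set $\Gamma$ is *$K$-heavy* if

$$\sum_{k\in\Gamma}\sum_i|\zeta_k^i|\ge K|\Gamma|.$$

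### 4.1 A Necessary Condition for a Contour

The *contours* of a set $S\subset\mathbb T$ are the $R$-connected components of $\{k:(\nabla1_S)_k\ne0\}$. To a contour $\Gamma$ we attach a cube $B_\Gamma$ of radius $R|\Gamma|$ centred at one of its pixels. The contour is *short* if $R|\Gamma|\le L/8$.

**Lemma 2** *(i) For a short contour $\Gamma$, there is an integer-valued image $v_\Gamma$, vanishing outside $B_\Gamma$, with $\nabla v_\Gamma=1_\Gamma\nabla1_S$.*

*(ii) If $\nabla v=1_\Xi\nabla1_S$ for a union $\Xi$ of contours, then each $(D^qv)_k$ equals $0$ or $(D^q1_S)_k$.*

*(iii) If $S=\{\widehat x>t\}$, every short contour is $\beta\gamma$-heavy. If there are other contours, at least one of them is $\beta\gamma$-heavy.*

*Proof.* Attach the edge from $k$ to its successor along an axis to the base pixel $k$.

(i) The base pixels of the four edges of a unit square are within distance 1 of each other, so they meet at most one contour. On each square, the field $1_\Gamma\nabla1_S$ therefore equals $0$ or $\nabla1_S$, and has zero circulation. Its nonzero edges lie inside $B_\Gamma$. Lift this cube to $\mathbb Z^d$ and extend the field by zero. It is then the gradient of an integer-valued function. That function is constant on the complement of the cube, which is connected because $d\ge2$. Subtract the constant.

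(ii) Sum $\nabla v$ along a monotone lattice path from $k$ to $k+e_q$. Its base pixels are within distance $R$ of each other, so they meet at most one contour.

(iii) Let $v$ be as in (ii). Wherever $(D^qv)_k\neq0$, the difference $(D^q\widehat x)_k$ is nonzero and has the same sign. So $z_k^q(D^qv)_k\ge\beta\gamma_q|(D^qv)_k|$. With (9),

$$\beta\gamma|\Xi|\le\langle z,Dv\rangle=\langle\eta,v\rangle=\langle\zeta,\nabla v\rangle\le\sum_{k\in\Xi}\sum_i|\zeta^i_k|.\tag{10}$$

Apply this to each $v_\Gamma$, and then to $v=1_S-\sum_{\Gamma\text{ short}}v_\Gamma$. ∎

### 4.2 Probability of a Heavy Set

**Lemma 3** *Suppose that the scene is constant, and that $d\ge3$ or $a(0)=0$. For $K\ge C\sigma$, the probability that a given pixel belongs to a $K$-heavy set of $m$ pixels is at most*

$$C\exp\big(-c\,(K/\sigma)^2\,m^{1/(4d)}\big).$$

*Proof.* Subtracting a constant, we may assume $y=n$. The residual is odd and 1-Lipschitz in $n$. Thus $\langle\eta,v\rangle=\langle p,Av\rangle$ is centred and $\|Av\|$-Lipschitz, and Gaussian concentration [19] gives

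$$\mathbb P\big(\langle\eta,v\rangle\ge t\big)\le\exp\Big(-\frac{t^2}{2\sigma^2\|Av\|^2}\Big),\qquad t>0.\tag{11}$$

*Step 1: scales.* For $0\le j\le j_*=\lfloor\log_2L\rfloor$, cut each axis into intervals of length $2^j$, the last one absorbing the remainder. This gives nested partitions $\mathcal P_j$ into boxes with sides in $[2^j,2^{j+1})$. The first consists of single pixels, and the last of $\mathbb T$ alone.

Fix $i$. For $P\in\mathcal P_j$ with $j<j_*$, let $Y_P$ be the mean of $\zeta^i$ on $P$ minus its mean on the parent of $P$. Then $\zeta_k^i$ is the sum of the $Y_P$ over the boxes containing $k$.

A signed sum of the $Y_P$ over $\nu$ distinct boxes of $\mathcal P_j$ equals $\langle\zeta^i,g\rangle$. Here $g$ is obtained from $\sum\pm1_P/|P|$ by subtracting its mean on each box of $\mathcal P_{j+1}$, so $\|g\|^2\le\nu2^{-jd}$. Moreover,

$$\langle\zeta^i,g\rangle=\langle\eta,v\rangle,\qquad v=(\nabla^*\nabla)^+\nabla_i^*g.$$

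The Poincaré inequality in the parent boxes gives $|\langle g,u\rangle|\le C2^j\|g\|\|\nabla u\|$ for every $u$. Taking $u=(\nabla^*\nabla)^+g$, we get $\|v\|\le\|\nabla u\|\le C2^j\|g\|$. If $a(0)=0$, then $|a(\omega)|\le C|\omega|$, which gives the better bound $\|Av\|\le C\|g\|$. Under either hypothesis of the lemma, $\|Av\|^2\le C\nu2^{-j}$. By (11),

$$\mathbb P\Big(\sum\pm Y_P\ge t\Big)\le\exp\big(-c\,2^jt^2/(\sigma^2\nu)\big).\tag{12}$$

*Step 2: reduction to few boxes.* Let $\Gamma$ be $K$-heavy, with $m$ pixels including the given one. Since $\sum_j2^{-j/4}<\infty$, there are $i$ and $j$ such that

$$\sum_{P\in\mathcal P_j}|\Gamma\cap P|\,|Y_P|\ge cKm2^{-j/4}.$$

Put $\mu=\min(m,2^{(j+1)d})$ and $\nu=\lceil m/\mu\rceil$, so that $m\le\nu\mu\le2m$. The weights $|\Gamma\cap P|$ are at most $\mu$ and add up to $m$. The left side is therefore at most $\mu$ times the sum of the $\nu$ largest $|Y_P|$ among the boxes meeting $\Gamma$. That sum is at least $cK\nu2^{-j/4}$.

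*Step 3: counting.* Traverse a spanning tree of $\Gamma$ from the given pixel, and record the first pixel visited in each of these $\nu$ boxes. The successive displacements have total $\ell^1$-length at most $2dRm\le2dR\nu\mu$. The number of such sequences is at most

$$e^{2dR\nu}\Big(\sum_{k\in\mathbb Z^d}e^{-|k|_1/\mu}\Big)^\nu\le e^{C(j+1)\nu}.$$

There are $2^\nu$ choices of signs. By (12) and a union bound, for $K\ge C\sigma$ the pair $(i,j)$ contributes a probability of at most $\exp(-c(K/\sigma)^2\nu2^{j/2})$. Finally,

$$\nu\ge\max\big(1,m2^{-(j+1)d}\big)\ge m^{1/(4d)}2^{-(j+1)/4}.$$

Summing over $i$ and $j$ completes the proof. ∎

## 5 MACROSCOPIC HOMOGENEITY

### 5.1 A Constant Scene

**Theorem 2** *Consider a pair model whose kinks link the grid, and a constant scene. Suppose that $d\ge3$, or that $d=2$ and $a(0)=0$. For $\beta\ge C\sigma$ and $L\ge C$, there are an event $\mathcal G$ and a random set $U^*$ with*

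$$\mathbb P(\mathcal G^c)\le L^{-c\beta^2/\sigma^2},\qquad\mathbb E|U^*|\le Me^{-c\beta^2/\sigma^2},$$

*such that on $\mathcal G$ every minimizer has a zone containing $\mathbb T\setminus U^*$. Outside clusters of diameter at most $C(\log L)^{4d}$, the minimizer takes a single value.*

*Proof.* Put $K_*=\beta\gamma/(8R)$ and $m_0=(\log L)^{4d}$. Let $\mathcal G$ be the event that no $K_*$-heavy set has more than $m_0$ pixels. Let $U^*$ be the union of the cubes $B(k,7R|\Gamma|)$ over all $K_*$-heavy sets $\Gamma$ and all $k\in\Gamma$. Both estimates follow by summing Lemma 3 over pixels and sizes. We take $L$ large enough that $7Rm_0\le L/8$, and work on $\mathcal G$.

*One grey level.* By Lemma 2(iii), all contours of all sets $S=\{\widehat x>t\}$ are short and $\beta\gamma$-heavy. Hence $1_S-\sum_\Gamma v_\Gamma$ is constant. Let $U\subset U^*$ be the union of the cubes $B_\Gamma$ over all levels $t$. Each $1_S$ is constant outside $U$, and therefore so is $\widehat x$.

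*Small clusters.* Let $X$ be a 1-connected component of $U$, and let $k,k'\in X$ realize its diameter. Select cubes $B_\Gamma\subset X$ greedily, by decreasing radius, keeping them disjoint. The concentric cubes of triple radius cover $X$. So there is a chain of distinct selected cubes $B_{\Gamma_1},\dots,B_{\Gamma_s}$ whose consecutive triples are within distance 1, the first triple containing $k$ and the last containing $k'$.

Let $m=\sum_i|\Gamma_i|$. Let $\Gamma^*$ be the union of the $\Gamma_i$ and of shortest 1-connected paths between consecutive centres. The $\Gamma_i$ are disjoint, and

$$m\le|\Gamma^*|\le8Rm,\qquad\operatorname{diam}X\le7Rm.$$

Thus $\Gamma^*$ is $K_*$-heavy. It follows that $X$ lies in one of the cubes forming $U^*$, of radius at most $7Rm_0$.

*Connectedness.* We use the following lemma of Kesten; see [20]. Let $X\subset\mathbb Z^d$ be finite and 1-connected. Consider the sites at distance 1 from $X$ that can be joined to infinity by a nearest-neighbour path avoiding $X$. These sites form a nearest-neighbour connected set.

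Each component of $U$ lifts to $\mathbb Z^d$, and this outer boundary is disjoint from $U$. Join two pixels of $\mathbb T\setminus U^*$ by any nearest-neighbour path. If it meets a component $X$, the pixels just before its first visit and just after its last visit lie on the outer boundary of $X$. Replace the portion between them by a path in that boundary. Each replacement reduces the number of components met, so we end with a path avoiding $U$. ∎

### 5.2 Objects on a Constant Background

**Theorem 3** *Let $d\ge3$, let the blur be stable, and consider a pair model with Lipschitz PFs whose kinks link the grid. Suppose that $x^*$ equals a constant outside a cube of radius $\ell\ge1$, and differs from it by at most $\beta$ inside. If $\beta\ge C\sigma$ and $L\ge C$, the expected number of pixels where $\widehat x$ differs from its most frequent grey level is at most*

$$CMe^{-c\beta^2/\sigma^2}+C\ell^d.$$

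The objects are otherwise arbitrary, and $\ell$ may be a small fixed fraction of $L$.

*Proof.* We may assume that the background is zero, that the cube is $B(0,\ell)$, and that $R\le\ell\le L/20$. Let $x^0,z^0,\eta^0$ correspond to the data $n$ alone. The flux, the heavy sets, $\mathcal G$ and $U^*$ refer to these data.

*Step 1: the objects have little effect outside a larger cube.* Put $u=\widehat x-x^0-x^*$ and $G=A^*A$. Then

$$Gu=\eta^0-\eta=D^*(z^0-z).$$

Since the residual is 1-Lipschitz, $\|Au\|\le\|Ax^*\|$. Hence $\|u\|/\ell\le C\tau$, where $\tau=\beta\ell^{d/2-1}$.

Take a $(1/\ell)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $0$ on $B(0,2\ell)$ and to $1$ outside $O=B(0,3\ell)$. We have

$$(D^q(\chi^2u))_k=\chi_k^2(D^qu)_k+(\chi^2_{k+e_q}-\chi_k^2)\,u_{k+e_q}.$$

Where $\chi_k\ne0$, the differences of $x^*$ vanish, so $(z^0-z)^q_k(D^qu)_k\le0$ by monotonicity of $\partial\varphi^q$. The factor $|\chi^2_{k+e_q}-\chi_k^2|$ is at most $C(\chi_{k+e_q}+1/\ell)/\ell$, and is nonzero at no more than $C\ell^d$ pixels. The entries of $z$ and $z^0$ are bounded by $C\beta$. Therefore

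$$\langle Gu,\chi^2u\rangle\le C\tau(\|\chi u\|+\tau).$$

The kernel of $G$ has a finite first moment, so the commutator $\chi G-G\chi$ has norm at most $C/\ell$. This gives

$$\langle Gu,\chi^2u\rangle\ge a_-^2\|\chi u\|^2-C\tau\|\chi u\|.$$

Thus $\|\chi u\|\le C\tau$, and $\xi=\chi(\eta-\eta^0)=-\chi Gu$ satisfies

$$\|\xi\|\le C\beta\ell^{d/2-1},\qquad|\langle\xi,1\rangle|=|\langle z-z^0,D\chi\rangle|\le C\beta\ell^{d-1}.\tag{13}$$

*Step 2: removing the heavy contours.* Work on $\mathcal G$, fix $t$, and put $S=\{\widehat x>t\}\setminus O$. Call a contour of $S$ *light* if it is not $(\beta\gamma/2)$-heavy. The other contours are short, and their cubes lie in $U^*$. Let $v$ be $1_S$ minus the sum of their images $v_\Gamma$. It is integer-valued and equals $1_S$ outside $U^*$.

Within distance $R$ of a light contour, $\nabla(v-1_S)$ vanishes. So $v-1_S$ takes a single value on the endpoints of the edges based in that contour. Consequently, for each integer $i$, the set $F=\{v\ge i\}$ satisfies $\nabla1_F=1_\Xi\nabla1_S$, where $\Xi$ is a union of light contours.

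By Lemma 2(ii), the sign argument of (10) applies to $1_F$, except at the $O(\ell^{d-1})$ pairs having exactly one pixel in the cube $O$. Hence

$$\langle\eta,1_F\rangle\ge\beta\gamma|\Xi|-C\beta\ell^{d-1},\qquad\langle\eta^0,1_F\rangle\le\tfrac12\beta\gamma|\Xi|.$$

Let $s=\min(|F|,M-|F|)$. The image $1_F$ is constant on $O$, and $\eta-\eta^0$ has zero sum. Therefore

$$\langle\eta-\eta^0,1_F\rangle\le\|\xi\|\sqrt s+|\langle\xi,1\rangle|.$$

The isoperimetric inequality on $\mathbb T$ gives $|\Xi|\ge cs^{1-1/d}$. Together with (13), these estimates yield

$$s^{1-1/d}\le C\ell^{d-1}+C\ell^{d/2-1}\sqrt s.$$

Since $d\ge3$, this forces $s\le C\ell^d$.

*Step 3: conclusion.* Apply this bound to the two level sets adjacent to a median of $v$. It shows that $v$ is constant outside $C\ell^d$ pixels. So for every $t$, one of the sets $\{\widehat x>t\}$ and $\{\widehat x\le t\}$ has at most $|U^*|+C\ell^d$ pixels. Take $t$ equal to a median of $\widehat x$, and then just below it. At most $2|U^*|+C\ell^d$ pixels differ from that median. The estimates of Theorem 2 finish the proof. ∎

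### 5.3 Classification of Pair Models

For a constant scene and fixed $\sigma$, let

$$\Theta(\beta)=\liminf_{L\to\infty}\frac1M\,\mathbb E[\text{size of the largest zone of }\widehat x].$$

**Theorem 4** *Let $d\ge2$, and suppose that $a(\omega)\ne0$ for every nonzero $\omega\in[-\pi,\pi]^d$. Consider a pair model satisfying (3), with PFs differentiable off zero. The following are equivalent:*

*(i) $\Theta(\beta)\to1$ as $\beta\to\infty$;*

*(ii) $\Theta(\beta)>1/2$ for some $\beta$;*

*(iii) the kinks link the grid and the integral (2) converges.*

*Proof.* Minimizers are unique up to a constant, so their zones are well defined. Clearly (i) implies (ii).

Suppose that the kinks link the grid. Then $\Delta\asymp|\omega|^2$, so (2) converges exactly when $d\ge3$ or $a(0)=0$. In that case Theorem 2 gives (i). Otherwise $d=2$ and the blur is stable, and Corollary 1 gives $\Theta(\beta)=0$ for all $\beta$.

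Suppose now that the kinks do not link the grid. Some homomorphism from $\mathbb Z^d$ onto a cyclic group of prime order vanishes on every $e_q$ with $\gamma_q>0$. When that prime divides $L$, the homomorphism splits $\mathbb T$ into at least two classes of equal size.

Take pixels $k,k'$ in different classes. The image $\delta=1_{\{k\}}-1_{\{k'\}}$ has zero sum, so $\delta=A^*g$ for some $g\ne0$. Suppose that the minimizers for $y+sg$ and $y+\tilde sg$ both take equal values at $k$ and $k'$. The right side of (4) then vanishes. The two fits coincide, and the two minimizers differ by a constant. By (5),

$$(s-\tilde s)\delta=D^*(z-\tilde z),$$

where $z^q=\tilde z^q$ whenever $\gamma_q=0$, because such a PF is differentiable everywhere. Pairing with the indicator of the class of $k$ gives $s=\tilde s$.

By Fubini's theorem, $\widehat x_k\ne\widehat x_{k'}$ almost surely. Every zone therefore lies in one class, and $\Theta(\beta)\le1/2$ for all $\beta$. ∎

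## 6 ILLUSTRATION

*Deblurring.* Take the modulus PF on nearest neighbours and a sampled Gaussian kernel, whose transfer function is positive. In a planar image, for any scene, the expected share of pixels in zones of at least $V$ pixels is at most $C\beta/(\sigma\sqrt{\log V})$. In a volume, for a constant scene and large $\beta/\sigma$, a single zone covers an expected share of at least $1-e^{-c\beta^2/\sigma^2}$.

*Other planar regularizers.* The same planar bound holds for isotropic total variation, and for every coercive convex Lipschitz penalty on a finite bank of zero-sum filters. Enlarging the neighbourhood changes only the constant.

*Planar facets.* With a Lipschitz PF on second-order differences and a stable blur, the expected share of pixels in affine patches of at least $V$ pixels is at most $C(\beta/\sigma)V^{-1/2}$ for $d=2$. It is at most $C(\beta/\sigma)V^{-1/6}$ for $d=3$.

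*Band-pass observation.* If the kernel has zero sum, as seismic and ultrasonic pulses typically do, Theorem 2 gives a macroscopic zone already in the plane. The low frequencies of the noise, which break up large zones, are then attenuated by $A^*$.

## 7 CONCLUSION

For the convex models studied here, a kink at zero is not enough to make zones large. Their extent also depends on the dimension, the differences and the observation system, through the integral (2). For the pair models of Theorem 4, convergence of this integral and linking of the grid by the kinks are together necessary and sufficient for a dominant zone.

For higher-order differences and for isotropic total variation, we have proved the obstruction only. Whether these regularizers produce a macroscopic zone at fixed weight when (2) converges is not settled here.
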